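# Data-driven Markov decision processes with semialgebraic dynamics: the exact sample complexity exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iid samples of the disturbance are needed to find a $\delta$-optimal policy for a discounted Markov decision process (MDP) whose dynamics and cost are known and semialgebraic. We assume no continuity, compactness or contraction, and nothing about the disturbance distribution. Up to logarithmic factors, the worst-case answer is $\delta^{-p}$ with
$$p=\max\Big\{2,\ \frac{\log(k+1)}{\log(1/\alpha)}\Big\},$$
where $k$ is the dimension of the action and $\alpha$ is the discount factor. The dimensions of the state and of the disturbance do not affect the exponent. The empirical MDP attains it simultaneously for all initial states. So does a data-driven robust MDP, built from one distance function that serves all models. The matching lower bound holds for every method, on a single continuous model with three state variables. It shows that the number of samples can grow exponentially in the effective horizon, even with a scalar action. Exponential growth also occurs for piecewise affine systems on bounded sets.

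## 1 Introduction

Consider a system whose state $x_t\in\mathbb X$ evolves as $x_{t+1}=F(x_t,a_t,w_t)$. The decision-maker selects $a_t\in A(x_t)$ and then pays $c(x_t,a_t,w_t)\in[0,1]$. The disturbances $w_t$ are iid with distribution $\mu$ on a Borel space $\mathbb W$. For a discount factor $\alpha\in(0,1)$ and a history-dependent randomized policy $\pi$, let
$$J(\pi,x)=\mathbb E^\pi\Big[\sum_{t\ge1}\alpha^{t-1}c(x_t,a_t,w_t)\,\Big|\,x_1=x\Big],\qquad J^*(x)=\inf_\pi J(\pi,x).$$

The functions $F$ and $c$ are known. The distribution $\mu$ is seen only through $N$ iid samples, with empirical distribution $\hat\mu^N$. A *method* maps the samples, possibly at random, to a policy. The *sample complexity* $N^*(\delta)$ of a model is the least $N$ for which some method, for every $\mu$, returns with probability at least $3/4$ a policy that is $\delta$-optimal at every state.

Ramani [1] treats this problem with robust MDPs (RMDPs) whose ambiguity set is a ball around $\hat\mu^N$. Two axioms are placed on the distance defining the ball: it controls the bounded Lipschitz metric, and it satisfies a concentration inequality. For continuous models, they yield consistency and a high probability upper bound on the out-of-sample cost. A rate is obtained when the model is Lipschitz and $\alpha$ times the Lipschitz constant of $F$ is below one. For the Wasserstein distance and light-tailed disturbances in $\mathbb R^m$, $m\ge3$, the resulting sample complexity is of order $\delta^{-m}$.

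This leaves open what governs the amount of data when no such modulus is available. Fixed ordering costs, switching, the probability of reaching a target, and polynomial dynamics on unbounded sets all violate the Lipschitz hypothesis. These models are nevertheless described by finitely many polynomial equations and inequalities. We determine the sample complexity exponent of this entire class.

### 1.1 Contributions of this paper

Let actions lie in $\mathbb R^k$, and put
$$H=\frac1{1-\alpha},\qquad p_0=\frac{\log(k+1)}{\log(1/\alpha)},\qquad p=\max\{2,p_0\}.$$

**1. An upper bound for all semialgebraic models.** Theorem 2 shows that $(CH/\delta)^p$ samples suffice, up to logarithms and a polynomial in the state and action dimensions. The disturbance space may be any Borel space. The main step is Theorem 1, a counting bound for state-action pairs on a scenario tree.

**2. A matching lower bound.** For each $k$, Theorem 3 gives one continuous model on which every method needs $\delta^{-p}$ samples, up to logarithms, for every $\alpha$. Thus $\alpha^2(k+1)=1$ is the threshold beyond which the rate $N^{-1/2}$ fails. For a scalar action and $\alpha=0.99$, the exponent is about $69$. At fixed accuracy, the model needs $(k+1)^{(1+o(1))H\log H}$ samples as $\alpha\uparrow1$. Theorem 4 shows that bounded piecewise affine models come arbitrarily close to the exponent $p_0$.

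**3. An optimal distance function.** Theorem 5 constructs a distance that controls the bounded Lipschitz metric and concentrates at a distribution-free radius. Its RMDP certifies the out-of-sample cost and attains the exponent $p$ for all semialgebraic models at once.

### 1.2 Literature review

Cooper and Rangarajan [2] bound the sample complexity of empirical MDPs on the real line. In higher dimensions, rates of order $N^{-1/2}$ are known under Lipschitz-type regularity [3, 4, 5]. Faster rates for the policy hold under growth and margin conditions [6]. Minimax results are available when the disturbance space [7] or the controlled state space [8] is finite. Our class neither contains nor is contained in the Lipschitz class of [1]. Our lower bounds show that the regularity assumed in this literature cannot be weakened to continuity together with a fixed finite description.

Shapiro and Nemirovski [9] discuss the exponential growth of scenario trees in the number of stages. That growth concerns a particular approximation scheme. Theorems 3 and 4 bound the number of observations needed by any method, with unlimited computation.

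For single-stage problems, semialgebraic structure is known to replace continuity at no cost in the rate [10, 11]. The closest earlier work on control is by Bartlett and Tewari [12]. They obtain uniform convergence over a policy class when the dynamics, the rewards and the policies all have bounded arithmetic complexity. We compete with the unrestricted optimum, whose complexity has to be derived from the model. To our knowledge, no sharp exponent was known for this problem.

Our proofs borrow several ideas.

- The use of Sard's theorem for counting follows Karpinski and Macintyre [13]. That averaging preserves finite combinatorial dimension is known from [14].
- General quantifier elimination [15] loses a factor $O(k)$ per block in the exponent of the degree. This does not identify $p$. The exact factor $k+1$ comes from our Lemma 1.
- The lower bounds treat an MDP as a game against nature [16] in which the controller must prove a claim. The protocols adapt the random evaluation step of the sum-check protocol [17] and Pietrzak's proof of exponentiation [18]. We track the order of the error in the spirit of [19].
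- Related recursions with universal quantifiers appear in [20], and interactive proofs over the reals are studied in [21]. Storing labels in the digits of a real number is a standard device [22].
- Ambiguity sets defined through the downstream losses are studied for static problems in [23].

### 1.3 Notation and preliminaries

The letter $C$ denotes absolute constants that may change from line to line. We write $\mathcal M(\mathbb W)$ for the distributions on $\mathbb W$, $\nu f$ for $\int f\,d\nu$, $\|\cdot\|$ for the supremum norm, and $\beta$ for the bounded Lipschitz metric.

A *sign cell* of a finite family of polynomials is a set on which each member has a prescribed sign in $\{-1,0,1\}$. A set is *semialgebraic* if it is a union of sign cells of such a family. A function is semialgebraic if its graph is. We use the following facts, where $s,D\ge2$.

- **(F1)** Suppose $S\subseteq\mathbb R^q\times\mathbb R^\ell$ is a union of sign cells of $s$ polynomials of degree at most $D$. Then its projection on $\mathbb R^q$ is a union of sign cells of at most $(sD)^{Cq\ell}$ polynomials of degree at most $(sD)^{C\ell}$ [24, Theorem 1.2].
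- **(F2)** The sign cells of $s$ polynomials of degree at most $D$ on $\mathbb R^q$ have at most $(10sD)^q$ connected components in total [25].
- **(F3)** A semialgebraic set-valued map with nonempty values has a semialgebraic selector [26, Chapter 6].

Let $\mathcal F$ be a class of functions from $\mathbb W$ to $[0,H]$, and let $\Delta=\sup_{f\in\mathcal F}|\hat\mu^Nf-\mu f|$. Our classes are jointly Borel families, so such suprema are universally measurable. The next bounds are standard [27, 28]. They follow from symmetrization, chaining and bounded differences, respectively.

- **(F4)** Suppose that, for every sample, $\mathcal F$ splits into at most $e^\Gamma$ groups whose members differ by at most $u$ at the sample points. Then $\mathbb E\Delta\le2u+2H\sqrt{2(\Gamma+1)/N}$.
- **(F5)** Suppose that, for every $\nu$, at most $e^{h(u)}$ balls of radius $Hu$ in $L_2(\nu)$ cover $\mathcal F$. Then $\mathbb E\Delta\le CHN^{-1/2}\int_0^1\sqrt{1+h(u)}\,du$.
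- **(F6)** With probability at least $1-\gamma$, $\Delta\le\mathbb E\Delta+H\sqrt{\log(1/\gamma)/(2N)}$.

## 2 The semialgebraic Markov decision model

Let $\mathbb X\subseteq\mathbb R^n$ and $\emptyset\ne A(x)\subseteq\mathbb R^k$, with $n,k\ge1$. Put $\mathbb K=\{(x,a):x\in\mathbb X,\ a\in A(x)\}$ and $q=n+k$. The maps $F$ and $c$ are Borel on $\mathbb K\times\mathbb W$. Write $F_1,\dots,F_n$ for the coordinates of $F$, and $F_0=c$.

**Assumption 1.** There are $s,D\ge2$ such that, for every $w\in\mathbb W$ and $0\le j\le n$, the graph of $F_j(\cdot,\cdot,w):\mathbb K\to\mathbb R$ is a union of sign cells of at most $s$ polynomials of degree at most $D$.

The polynomials may depend on $w$, and their coefficients are unrestricted. The assumption covers piecewise polynomial and rational dynamics, roots, indicator costs and state-dependent constraints.

For $\xi=(x,a)\in\mathbb K$ and a bounded Borel function $v$ on $\mathbb X$, define
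$$f^v_\xi(w)=c(\xi,w)+\alpha v(F(\xi,w)),\qquad(\Phi_\nu v)(x)=\inf_{a\in A(x)}\nu f^v_{x,a}.$$
Value iteration under $\nu$ is given by
$$V_0^\nu=0,\qquad Q_t^\nu(\xi)=\nu f_\xi^{V^\nu_{t-1}},\qquad V_t^\nu=\Phi_\nu V^\nu_{t-1}.$$
Let $J^*_\nu$ be the optimal value function under $\nu$. Although infima need not be attained, dynamic programming remains valid. All proofs are given in the appendices.

**Proposition 1.** Suppose Assumption 1 holds, and let $\nu\in\mathcal M(\mathbb W)$. The functions $V_t^\nu$, $Q_t^\nu$, $J^*_\nu$ and $Q^*_\nu(\xi):=\nu f_\xi^{J^*_\nu}$ are uniform limits of semialgebraic functions. They satisfy
$$0\le J_\nu^*-V_t^\nu\le\alpha^tH,\qquad0\le Q_\nu^*-Q_t^\nu\le\alpha^tH,\qquad J_\nu^*(x)=\inf_aQ_\nu^*(x,a).$$
For every $\eta>0$, both $Q_t^\nu$ and $Q^*_\nu$ have Borel $\eta$-minimizing selectors.

## 3 Data-driven performance guarantees

### 3.1 Counting state-action pairs on a scenario tree

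Fix integers $T\ge1$ and $M\ge2$, and a nonempty set $E\subseteq\mathbb W$ with $|E|\le M$. The scenario tree consists of the sequences in $E$ of length at most $T$. The node $v=(u,w)$ has parent $u$.

A *plan from $\xi\in\mathbb K$* places $\xi$ at the root and chooses an action $a_v\in A(x_v)$ at each node of depth $1,\dots,T-1$. States and costs are given by
$$x_v=F(x_u,a_u,w),\qquad c_v=c(x_u,a_u,w)\qquad\text{for }v=(u,w).$$
A *budget* $\lambda$ assigns a number $\lambda_v\in\{1/M,2/M,\dots,1\}$ to each non-root node. Let $\mathcal B(\xi)$ be the set of budgets for which some plan from $\xi$ has $c_v\le\lambda_v$ for all $v$.

**Theorem 1.** Under Assumption 1,
$$\log\big|\{\mathcal B(\xi):\xi\in\mathbb K\}\big|\le\Gamma(T,M):=Cq^3(k+1)^T\log\big(qsDM(k+1)^T\big).$$

Two pairs with the same budget set have nearly the same $T$-stage value under every distribution supported on $E$. The tree can have $M^T$ leaves, yet $M$ enters the bound only through its logarithm. The reason is that, after a small perturbation, each change in $\mathcal B(\xi)$ is caused by a subtree with at most $(k+1)^T$ nodes.

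### 3.2 Sample complexity

**Theorem 2.** Suppose Assumption 1 holds. Let $\delta\in(0,H]$, $\gamma\in(0,1)$ and $\eta=\delta/(4H)$. Let $T$ be the least integer with $\alpha^T\le\eta$. Let $\hat\pi^N$ be a policy that, at each stage $t\le T$, plays a Borel $\eta$-minimizer of $Q^{\hat\mu^N}_{T-t+1}(x_t,\cdot)$. If
$$N\ge q^4\Big(\frac{CH}\delta\Big)^p\log^3\frac{qsDH}\delta+\frac{32H^6}{\delta^2}\log\frac1\gamma,\tag{1}$$
then for every $\mu$, with probability at least $1-\gamma$,
$$J(\hat\pi^N,x)-J^*(x)\le\delta\quad\forall x\in\mathbb X,\qquad\text{and}\qquad\|Q^*_{\hat\mu^N}-Q^*_\mu\|\le\delta.$$
If $\alpha^2(k+1)<1$, the first term of (1) can be replaced by $C(p_0)\,q^4\log(qsD)\,\delta^{-2}$.

By the second conclusion, a stationary policy that is $\delta$-greedy for the empirical MDP is $3H\delta$-optimal. Stationary policies therefore attain the same exponent.

## 4 Lower bounds for all methods

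In this section, a method *succeeds at $x^\circ$* if, for every finitely supported $\mu$, its policy is $\delta$-optimal at $x^\circ$ with probability at least $3/4$. The policy may also observe past disturbances while it runs.

**Theorem 3.** For each $k\ge1$ there is a model with $\mathbb X=\mathbb R^3$, $A(x)=[0,1]^k$, $\mathbb W=[0,\infty)^9$ and continuous semialgebraic $F,c$, together with a state $x^\circ$ and a constant $C_k$, for which the following holds. For all $\alpha\in(0,1)$ and $0<\delta\le\alpha^2H/32$, a method that succeeds at $x^\circ$ must use
$$N\ge\max\Big\{\frac{\alpha^4H^2}{128\,\delta^2},\ \ \Big(\frac H{32\delta}\Big)^{p_0}\Big(H\log\frac H\delta\Big)^{-C_k}\Big\}.$$

This model depends on neither $\alpha$ nor $\delta$. It satisfies the standing continuity and compactness hypothesis of [1, Assumption 1]. Since $p_0\sim H\log(k+1)$ as $\alpha\uparrow1$, Theorems 2 and 3 give the following.

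**Corollary 1.** Every model satisfying Assumption 1 has
$$\limsup_{\delta\downarrow0}\frac{\log N^*(\delta)}{\log(1/\delta)}\le p\quad\text{for fixed }\alpha,\qquad\limsup_{\alpha\uparrow1}\frac{\log N^*(\delta)}{H\log H}\le\log(k+1)\quad\text{for fixed }\delta.$$
For the model of Theorem 3, both limits exist and equality holds.

The mechanism is as follows. The digits of the first action store a table of about $(k+1)^T$ labels. The first disturbance names an entry and its correct label. A fixed semialgebraic system cannot read so remote a digit in $T$ stages, but it can make the controller prove what the digit is. In each stage the controller supplies $k$ real numbers, and a random check divides the length of the claim by $k+1$. To perform well, the controller must learn most of the table from data.

The distributions used for Theorem 3 involve very large numbers. The phenomenon persists without them.

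**Theorem 4.** For integers $K>k\ge1$ there is a piecewise affine model with bounded $\mathbb X,\mathbb W\subseteq\mathbb R^4$, actions in $[0,1]^k$ and costs in $\{0,1\}$, together with a state $x^\circ$, for which the following holds. For all $\alpha\in(0,1)$, $T\ge1$ and $\delta<\frac14\alpha^{T+2}(1-k/K)^TH$, a method that succeeds at $x^\circ$ must use
$$N\ge\frac12\Big\lfloor\frac{(k+1)^T}{\lceil2+T\log_2K!\rceil}\Big\rfloor.$$
For fixed $k$, the slopes and the number of pieces are bounded by a polynomial in $K$.

The resulting exponent is $\log(k+1)/\log\frac1{\alpha(1-k/K)}$, which tends to $p_0$ as $K\to\infty$. For an integer $H\ge2$, take $k=1$ and $K=T=H$. This gives a scalar-input system of size polynomial in $H$ that needs $\Omega(2^H/(H^2\log H))$ samples even for accuracy $H/300$.

## 5 A distance function that attains the optimal exponent

Following [1], let $\mathcal P^N(\epsilon)=\{\nu:d(\nu,\hat\mu^N)\le\epsilon\}$, where $d$ need not be a metric. An adversary selects the conditional distribution of each disturbance from $\mathcal P^N(\epsilon)$, measurably in the history and the current action. Let $\tilde J^{N,\epsilon}(\pi,x)$ be the supremum of the expected discounted cost over all adversaries, and let $\tilde J^{N,\epsilon}(x)=\inf_\pi\tilde J^{N,\epsilon}(\pi,x)$.

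Put $\varphi(t)=t^2\log^3(e+1/t)$ and $\varphi(0)=0$. This is an increasing bijection of $[0,\infty)$.

**Theorem 5.** Fix $\alpha$ and $\mathbb W=[0,1]^m$. There is a distance function $d$, depending only on $\alpha$ and $m$, with $d(\nu,\nu)=0$ and the following properties.

(a) $\beta\le\psi(d)$ for a continuous increasing function $\psi$ with $\psi(0)=0$.

(b) For all $\mu$, $N$ and $\gamma\in(0,1)$, with $\epsilon=\sqrt{\log(e/\gamma)/N}$, the event $d(\mu,\hat\mu^N)\le\epsilon$ has probability at least $1-\gamma$.

(c) On that event, for every model whose $F$ and $c$ are semialgebraic in $(x,a,w)$, every $\pi$ and every $x$,
$$J(\pi,x)\le\tilde J^{N,\epsilon}(\pi,x),\qquad\tilde J^{N,\epsilon}(x)\le J^*(x)+C'\varphi(\epsilon)^{1/p}.$$
The constant $C'$ depends only on $\alpha$, the dimensions, and the number and degree of the polynomials describing the model.

The robust value is thus a valid certificate at all states, and it exceeds $J^*$ by $O((\log^3N/N)^{1/p})$. A semialgebraic change of variables maps $[0,\infty)^9$ into $[0,1]^9$. Hence, for $m\ge9$, Theorem 3 shows that no distance function has a better exponent.

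## 6 Conclusions

For semialgebraic MDPs, the worst-case sample complexity exponent is determined by the action dimension and the discount factor. The state and disturbance dimensions cause no exponential loss. The horizon does, and no method avoids it. The axiomatic RMDP approach attains the optimal exponent with a suitable distance.

Two questions remain. Our logarithmic factors do not match when $\alpha^2(k+1)\ge1$. Also, the results are statistical: we do not claim that the distance in Theorem 5 is tractable, and a tractable substitute would be valuable.

## Appendix A. Proofs for Section 3.1

Put $B=(k+1)^T$.

**Lemma 1.** Attach a copy of $\mathbb R^k$ to each node of depth $1,\dots,T-1$. Let $(g_i)_{i\in I}$ be a minimal linearly dependent family in the direct sum of these copies. Suppose each $i$ is located at a non-root node, and $g_i$ is supported on that node and its ancestors. Let $U$ consist of these nodes and their non-root ancestors. Then $|U|\le B$ and $|I|\le B$.

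*Proof.* By minimality, there is a relation $\sum_i\kappa_ig_i=0$ with every $\kappa_i\ne0$, and it is unique up to scaling. Let $n_t$ count the nodes of $U$ at depth $t$, and put $m_t=1+k(n_1+\dots+n_t)$.

Fix $0\le t<T$ and partition $I$ into blocks. Each node of $U$ at depth $t+1$ gives one block, containing the indices located in its subtree. Each remaining index forms its own block.

Consider the sums of $\kappa_ig_i$ over the blocks. A coordinate at depth greater than $t$ is touched by at most one block. Since the block sums add to zero, each of them vanishes in that coordinate. They therefore lie in a space of dimension $m_t-1$.

A linear relation among the block sums gives a relation among the $g_i$. By uniqueness, its coefficients are all equal. Hence there are at most $m_t$ blocks, and so $n_{t+1}\le m_t$. This gives $m_{t+1}\le(k+1)m_t$, and thus $m_T\le B$. Finally, $|U|\le m_T$, and $|I|\le m_{T-1}$ by minimality. ∎

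*Proof of Theorem 1.* There are finitely many budgets. Choose a finite set $\Xi\subseteq\mathbb K$ containing one point for each value of $\mathcal B$.

**Step 1: smooth equations for plans.** Let $z$ collect the variables $y_v=(y_{v,0},\dots,y_{v,n})=(c_v,x_v)$ and $a_v$ at the non-root nodes. Leaves have no action.

For $v=(u,w)$, let $\mathcal G_{v,j}$ contain the polynomials describing the graph of $F_j(\cdot,\cdot,w)$, written in the variables $(x_u,a_u,y_{v,j})$. Include also their derivatives of orders $1,\dots,D$ in $y_{v,j}$. Then $|\mathcal G_{v,j}|\le s(D+1)$.

At each point of this graph, some describing polynomial vanishes without being identically zero as a function of $y_{v,j}$. Otherwise all signs would be locally constant in $y_{v,j}$, and the graph would contain a vertical segment. Differentiating that polynomial suitably often gives $P\in\mathcal G_{v,j}$ with $P=0\ne\partial P/\partial y_{v,j}$ at the point.

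A *branch* $\sigma$ is an assignment of signs to the members of all $\mathcal G_{v,j}$ that is realized by some plan. Every $(\xi,z)$ with these signs is a plan from $\xi$. For each branch, fix polynomials $P_{v,j}\in\mathcal G_{v,j}$ of sign zero whose derivatives in $y_{v,j}$ have nonzero sign.

**Step 2: closed relaxations.** Given $\theta,R>0$, the *tests at $v$* are the polynomials

- $\pm G$ and $\pm G-\theta$, for $G\in\bigcup_j\mathcal G_{v,j}$;
- $l/M-c_v$, for $1\le l\le M$;
- $R^2-|y_v|^2-|a_v|^2$.

Index all tests as $(h_i)_{i\in\mathcal I}$. A branch $\sigma$ and a budget $\lambda$ select some of them. They select both $\pm G$ when $\sigma(G)=0$, and $\sigma(G)G-\theta$ otherwise. At every node they also select $\lambda_v-c_v$ and the norm test.

For $e\in[0,\theta)^{\mathcal I}$, let $S_{\sigma,\lambda}(e)$ be the set of $(\xi,z)$ satisfying
$$P_{v,j}=0\ \text{ for all }v,j,\qquad h_i+e_i\ge0\ \text{ for all selected }i.$$
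Let $Y_{\sigma,\lambda}(e)$ be its projection on $\mathbb R^q$. This projection is closed, because $S_{\sigma,\lambda}(e)$ is closed and $z$ is bounded on it. Since $e_i<\theta$, every $\partial P_{v,j}/\partial y_{v,j}$ is nonzero on $S_{\sigma,\lambda}(e)$.

Pick one witnessing plan for each $\xi\in\Xi$ and $\lambda\in\mathcal B(\xi)$. Take $\theta$ small enough and $R$ large enough for these finitely many plans. Then, with $e=0$,
$$\lambda\in\mathcal B(\xi)\iff\xi\in\bigcup_\sigma Y_{\sigma,\lambda}(e)\qquad\text{for all }\xi\in\Xi\text{ and all }\lambda.\tag{2}$$
We have $Y_{\sigma,\lambda}(0)\subseteq Y_{\sigma,\lambda}(e)$. By compactness in $z$, a point outside $Y_{\sigma,\lambda}(0)$ remains outside $Y_{\sigma,\lambda}(e)$ for small $e$. So (2) holds for all $e$ in some box $(0,e_0)^{\mathcal I}$.

**Step 3: boundaries come from small subtrees.** A *pattern* $\omega$ consists of

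- a set $U$ of at most $B$ non-root nodes, closed under taking non-root ancestors;
- a choice of $P_{v,j}\in\mathcal G_{v,j}$ for each $v\in U$ and each $j$;
- a nonempty set $I$ of at most $B$ tests at nodes of $U$.

For fixed $\xi$, consider the conditions $P_{v,j}=0\ne\partial P_{v,j}/\partial y_{v,j}$ on the variables at $U$. The Jacobian of these equations in the variables $y$ is triangular and invertible. They therefore define a smooth manifold on which the actions are local coordinates.

Let $Z_\omega$ be the set of $\xi$ for which $(-e_i)_{i\in I}$ is a critical value of $(h_i)_{i\in I}$ on this manifold. Here a point is critical if the differential is not surjective. By Sard's theorem, for each fixed $\xi$ and $\omega$ this happens only for a null set of $e$. Fix $e\in(0,e_0)^{\mathcal I}$ such that $Z=\bigcup_\omega Z_\omega$ is disjoint from $\Xi$.

We claim that $Z$ contains the boundary of each $Y=Y_{\sigma,\lambda}(e)$. Let $\xi$ be a boundary point. Since $Y$ is closed, there is a point $(\xi,z)\in S_{\sigma,\lambda}(e)$. Near it, solve the equations $P_{v,j}=0$ from the root downwards. This expresses each $y_v$ as a smooth function of $\xi$ and of the actions at the ancestors of $v$.

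Substitute these functions into the tests, and let $g_i$ be the gradient of test $i$ in the non-root actions. It is supported on the node of the test and its ancestors. Call a selected test *active* if $h_i+e_i=0$ at $(\xi,z)$.

Suppose the gradients of the active tests were linearly independent, or no test were active. By the implicit function theorem, every $\xi'$ near $\xi$ would admit nearby actions that keep the active tests at equality. The other inequalities would remain strict. Then $\xi$ would be interior to $Y$, a contradiction.

The active gradients thus contain a minimal dependent family. By Lemma 1, this family and the polynomials $P_{v,j}$ of $\sigma$ form a pattern $\omega$. The dependence says that $\xi\in Z_\omega$, which proves the claim.

It follows that membership in each $Y$ is constant on every connected subset of $\mathbb R^q\setminus Z$. By (2), such a subset contains at most one point of $\Xi$.

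**Step 4: counting.** Put $L=\log(qsDMB)$. A set $U$ can be listed by giving a parent and an element of $E$ for each node, so there are at most $(2BM)^{2B}$ choices. There are at most $(s(D+1))^{(n+1)B}$ choices of the $P_{v,j}$. Each node carries at most $4(n+1)s(D+1)+M+1$ tests. Altogether there are at most $e^{CqBL}$ patterns.

A point $\xi$ lies in $Z_\omega$ exactly when there are variables $z_U$ at $U$ and multipliers $\kappa_i,\kappa_{v,j}$ with
$$P_{v,j}=0\ne\frac{\partial P_{v,j}}{\partial y_{v,j}},\qquad h_i=-e_i,\qquad\sum_{i\in I}\kappa_i^2=1,\qquad\sum_{i\in I}\kappa_i\nabla_{z_U}h_i+\sum_{v,j}\kappa_{v,j}\nabla_{z_U}P_{v,j}=0.$$
This system has at most $CqB$ quantified variables and $CqB$ polynomials, each of degree at most $D$. Apply (F1) to each pattern and pool the results. We obtain at most $e^{Cq^2BL}$ polynomials of degree at most $e^{CqBL}$, and $Z$ is a union of their sign cells.

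By (F2), these cells have at most $e^{Cq^3BL}$ connected components. Each component lies inside $Z$ or is disjoint from it, and so contains at most one point of $\Xi$. ∎

## Appendix B. Proofs for Sections 2 and 3.2

A *sampled iterate of order $t$* is a function $v=\Phi_{\nu_t}\cdots\Phi_{\nu_1}0$ in which each $\nu_j$ has finite support. Its *support* is the union of those supports. By (F1), sampled iterates are semialgebraic.

**Lemma 2.** Let $v$ be a sampled iterate of order less than $T$. Suppose its support lies in a set $E$ with $|E|\le M$. Then $\mathbb K$ splits into at most $e^{\Gamma(T,M)}$ groups such that $|f^v_\xi-f^v_{\xi'}|\le H/M$ on $E$ within each group.

*Proof.* Group the pairs by $\mathcal B(\xi)$. For $w\in E$, backward induction shows that $f^v_\xi(w)$ is the infimum, over plans from $\xi$, of a weighted sum of the node costs. The weights are nonnegative, do not depend on $\xi$, and sum to at most $H$.

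Round the costs of a plan from $\xi$ up to a budget. Each cost increases by at most $1/M$. If $\mathcal B(\xi')=\mathcal B(\xi)$, some plan from $\xi'$ meets that budget. Hence $f^v_{\xi'}(w)\le f^v_\xi(w)+H/M$, and the argument is symmetric. ∎

**Lemma 3.** Let $\mu\in\mathcal M(\mathbb W)$, $T\ge1$ and $u\in(0,1]$. There are distributions $\nu_1,\dots,\nu_T$, with at most $(qsDH(k+1)^T/u)^C$ support points in total, such that $v_0=0$ and $v_t=\Phi_{\nu_t}v_{t-1}$ satisfy
$$\sup_\xi|\nu_tf_\xi^{v_{t-1}}-Q^\mu_t(\xi)|\le Hu,\qquad\|v_t-V_t^\mu\|\le Hu\qquad(1\le t\le T).$$

*Proof.* Suppose $v_{t-1}$ has been constructed. Let $\nu_t$ be the empirical distribution of $M_1$ fresh samples from $\mu$, and put $M=TM_1$. Apply Lemma 2 with $E$ containing these samples and the support of $v_{t-1}$. Then (F4) gives
$$\mathbb E\sup_\xi\big|(\nu_t-\mu)f_\xi^{v_{t-1}}\big|\le\frac{2H}M+2H\sqrt{\frac{2(\Gamma(T,M)+1)}{M_1}}.$$
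The right side is at most $u$ for an $M_1$ with $TM_1\le(qsDH(k+1)^T/u)^C$. Fix a realization of $\nu_t$ for which the supremum is at most $u$.

Both errors at step $t$ are then at most $u+\alpha\|v_{t-1}-V_{t-1}^\mu\|$, which is at most $Hu$ by induction. Since $u$ is arbitrary, the same induction shows that $V^\mu_t$ is a uniform limit of semialgebraic functions. It is therefore Borel, and the next iterate is well defined. ∎

*Proof of Proposition 1.* Lemma 3 gives the approximation claim for $V_t^\nu$ and $Q_t^\nu$. Applying (F3) to the near-minimizers of a semialgebraic approximation gives the selectors.

By backward induction, every policy pays at least $V_t^\nu$ over the first $t$ stages, and these selectors come arbitrarily close to that amount. Later stages cost between $0$ and $\alpha^tH$. This proves the two inequalities. The remaining claims follow by uniform convergence as $t\to\infty$. ∎

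*Proof of Theorem 2.* Let $\mathcal F=\{f_\xi^{V_t^\mu}:\xi\in\mathbb K,\ 0\le t<T\}$, and let $\Delta$ be as in Section 1.3. This class does not depend on the data.

**Step 1: covering numbers.** Fix $u\in(0,1]$ and a distribution $\nu$. Let $\tau$ be the smaller of $T$ and the least integer $t$ with $\alpha^t\le u/16$. Every member of $\mathcal F$ is uniformly within $Hu/16$ of a member with $t<\tau$.

Apply Lemma 3 with horizon $\tau$ and tolerance $u/16$. Every member of $\mathcal F$ is then within $Hu/8$ of one of the $\tau$ classes $\{f_\xi^{v_t}:\xi\in\mathbb K\}$, $t<\tau$. The supports of the $v_t$ have at most $M_0=\lceil(qsDH(k+1)^\tau/u)^C\rceil$ points, and we may assume $M_0\ge4/u$.

Suppose one such class contains $P\ge2$ functions at pairwise $L_2(\nu)$ distance greater than $Hu/2$. Any two of them differ by more than $Hu/4$ on a set of $\nu$-measure at least $3u^2/16$. Draw $\ell=\lceil12u^{-2}\log P\rceil$ independent points from $\nu$. A given pair is separated by none of these points with probability at most $P^{-9/4}$. Hence some set of $\ell$ points separates every pair by more than $Hu/4$.

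Since $H/(M_0+\ell)\le Hu/4$, Lemma 2 gives $\log P\le\Gamma(\tau,M_0+\ell)$. With $A=Cq^3(k+1)^\tau$, this implies
$$\log P\le A\big[\log\big(qsDH(k+1)^\tau/u\big)+\log(1+\log P)\big].$$
Solve this using $\log(1+x)\le x/(2A)+\log(2A)$. Maximal separated sets in the $\tau$ classes together cover $\mathcal F$ at radius $Hu$. We may therefore take, in (F5),
$$h(u)=Cq^3(k+1)^\tau\log\big(qsDH(k+1)^\tau/u\big).$$

By the choice of $\tau$ and $T$, we have $(k+1)^\tau\le q\,(16/\max\{u,\eta\})^{p_0}$. Also $H-1\le1/\log(1/\alpha)\le p/\log2$, so $H\le2p$. Fixed powers of $H$ and $p$ can thus be absorbed into $C^p$, and
$$h(u)\le C^pq^4\max\{u,\eta\}^{-p_0}\log(qsD/u).\tag{3}$$

**Step 2: uniform deviation.** For $u\ge\eta$ we have $u^{-p_0/2}\le\eta^{1-p/2}/u$. Splitting the integral in (F5) at $\eta$ gives
$$H\,\mathbb E\Delta\le C^pq^2N^{-1/2}\eta^{1-p/2}\log^{3/2}(qsD/\eta).$$
The first term of (1) makes this at most $\eta/2$. The second term and (F6) then give $H\Delta\le\eta$ with probability at least $1-\gamma$.

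If $p_0<2$, then $H\le4$ and the function $u^{-p_0/2}\sqrt{\log(qsD/u)}$ is integrable on $(0,1]$. In this case (3) gives $H\,\mathbb E\Delta\le C(p_0)q^2\sqrt{\log(qsD)/N}$. This yields the last assertion of the theorem.

**Step 3: values and policies.** For $1\le t\le T$,
$$\|V_t^{\hat\mu^N}-V_t^\mu\|\le\|Q_t^{\hat\mu^N}-Q_t^\mu\|\le\Delta+\alpha\|V_{t-1}^{\hat\mu^N}-V_{t-1}^\mu\|.$$
On the event $H\Delta\le\eta$, all these errors are at most $\eta$. At stage $t\le T$, the policy $\hat\pi^N$ therefore plays a $3\eta$-minimizer of $Q^\mu_{T-t+1}$. Summing over the stages,
$$J(\hat\pi^N,x)\le V_T^\mu(x)+3\eta H+\alpha^TH\le J^*(x)+\delta.$$
Proposition 1 also gives $\|Q^*_{\hat\mu^N}-Q^*_\mu\|\le\eta+\alpha^TH\le\delta$. ∎

## Appendix C. Proofs for Section 4

### C.1 Common ingredients

In this appendix, $a_1,\dots,a_k$ denote the coordinates of the current action. Fix $K>k$ and $T\ge1$, and put
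$$\Lambda=(K!)^T,\qquad g=\lceil\log_2(4\Lambda)\rceil,\qquad\eta=2^{-g},\qquad I=\lfloor(k+1)^T/g\rfloor.$$
We assume $I\ge1$, since the bounds derived below are otherwise vacuous.

For labels $\sigma=(\sigma_0,\dots,\sigma_{I-1})\in\{0,1\}^I$, let $\theta_\sigma=\sum_i2\sigma_i\eta^{i+1}\in[0,1)$. Write $\operatorname{frac}$ for the fractional part. Since $2\eta^2/(1-\eta)\le\eta$,
$$\operatorname{frac}(2^{gi}\theta_\sigma)\in[2\sigma_i\eta,\ (2\sigma_i+1)\eta].\tag{4}$$
Since $3\eta<1/\Lambda$, we also have:
$$\text{two numbers whose difference lies in }[\eta,3\eta]+\mathbb Z\text{ cannot both belong to }\Lambda^{-1}\mathbb Z.\tag{5}$$

**Lemma 4.** Let $j\ge1$, and let $P$ be a real polynomial of degree at most $k$ with a coefficient outside $(K!)^{-j}\mathbb Z$. Then $P(r)\in(K!)^{-(j-1)}\mathbb Z$ for at most $k$ values $r\in\{0,\dots,K-1\}$.

*Proof.* Suppose $r_0,\dots,r_k$ were distinct such values. The product $\prod_{l\ne i}(r_i-r_l)$ divides $r_i!\,(K-1-r_i)!$, which divides $K!$. Lagrange interpolation would then put every coefficient of $P$ in $(K!)^{-j}\mathbb Z$. ∎

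In both models below, a draw from $\mu_\sigma$ is a fixed function of $(i,\sigma_i,r)$. Here $i$ and $r$ are independent and uniform on $\{0,\dots,I-1\}$ and $\{0,\dots,K-1\}$. Only the first coordinate $\theta$ of the first action matters. After stage 1, the dynamics and the cost use no random part of the disturbance except $r$.

For $o\in\{0,1\}$, let $\ell(\theta,i,o)$ be the infimum of the expected total cost, given $\theta$ and given that the first disturbance has index $i$ and label $o$. This quantity does not depend on $\sigma$. Later indices and labels are independent of the values of $r$, so observing them amounts to private randomization.

**Lemma 5.** Suppose that $J^*_{\mu_\sigma}(x^\circ)=0$ for all $\sigma$, and that $\ell(\theta,i,0)+\ell(\theta,i,1)\ge\kappa$ for all $\theta$ and $i$. If $\delta<\kappa/4$, a method that succeeds at $x^\circ$ uses more than $I/2$ samples.

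*Proof.* Let $N\le I/2$ and draw $\sigma$ uniformly. Condition on the data and on the randomness of the method. This fixes the policy, and hence the distribution of $\theta$. At least $I/2$ indices are unseen, and their labels remain independent and uniform.

The cost of the policy is at least
$$\frac1I\sum_{i\text{ unseen}}\mathbb E_\theta\,\ell(\theta,i,\sigma_i).$$
Flipping all unseen labels gives an equally likely $\sigma$, and the two bounds sum to at least $\kappa/2$. So the cost is at least $\kappa/4$ with probability at least $1/2$. The same then holds for some fixed $\sigma$. ∎

### C.2 Proof of Theorem 3

**The model.** The state is $(t,y,b)$, and $x^\circ=(1,0,0)$. The disturbance is
$$w=(Z,\zeta,r,\eta,b_0,K,R,T_1,T_2).$$
For the definition of the model, these are nine free coordinates. Put
$$G=2K^{k+1},\qquad B=Kb,\qquad P(X)=y+\sum_{j=1}^kBa_j(X^j-B^j).$$
Note that $P(B)=y$. The clock $t$ increases by one at each stage, and $(y,b)$ is updated as follows.

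| Stage | Update of $(y,b)$ |
|---|---|
| $t=1$ | $\Psi_0=(Za_1-\zeta,\ b_0)$ |
| $t=2$ | $\Psi_1=(y-\eta a_1,\ b)$ |
| $2<t\le T_1$ (rounds) | $\Psi_2=(P(r),\ \lvert b\rvert^{1/(k+1)})$ |
| $T_1<t\le T_2$ (folding) | $\Psi_3=(\lvert 2y-G\rvert,\ b)$ |
| $t>T_2$ | $\Psi_4=(y,\ b)$ |

Precisely, let $\chi(z)=\min\{1,\max\{0,z\}\}$ and $(s_1,s_2,s_3,s_4)=(1,2,T_1,T_2)$. The update and the cost are
$$\Psi_0+\sum_{j=1}^4\chi(t-s_j)(\Psi_j-\Psi_{j-1}),\qquad c=\chi(t-T_2)\,\chi(R|y-G|).$$
Both are continuous and semialgebraic. When $t$ and $2\le T_1\le T_2$ are integers, the update agrees with the table.

In the distributions we use, only $Z$, $\zeta$ and $r$ are random. The total cost is then $\alpha^{T_2}H\,\chi(R|y_{\rm end}-G|)$, where $y_{\rm end}$ is the value of $y$ after stage $T_2$.

**The distributions.** Given $T$, let $K$ be the power of two in $[2kT,4kT)$, and take $\eta$, $g$ and $I$ from Section C.1. Set
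$$b_0=2^{(k+1)^{T-1}},\qquad T_1=T+2,\qquad T_2=T_1+1+\log_2G=T+4+(k+1)\log_2K.$$
Under $\mu_\sigma$, let $Z=2^{gi}$ and $\zeta=2\sigma_i\eta$. The constant $R$ is chosen below. During the $T$ rounds, $b$ takes the values $2^{(k+1)^{T-1}},\dots,2^{k+1},2$, so $B$ is always an integer.

**Folding tests integrality.** Write $G=2^l$, and let $y_0,\dots,y_{l+1}$ be the values of $y$ during folding. If $y_0\in\mathbb Z\cap[0,G]$, then $y_j\in2^j\mathbb Z\cap[0,G]$ for $j\le l$. Hence $y_l\in\{0,G\}$ and $y_{l+1}=G$.

Conversely, $y_{l+1}=G$ forces $y_l\in\{0,G\}$. The relation $y_{j-1}=(G\pm y_j)/2$ then gives $y_j\in2^j\mathbb Z$ for all $j\le l$. In particular, $y_0\in\mathbb Z$.

**The optimal cost is zero.** Play $\theta=\theta_\sigma$. By (4), the second action can make $y=\lfloor2^{gi}\theta_\sigma\rfloor$. This is an integer in $[0,B^{k+1})$, because $gi<(k+1)^T$.

In each round, write $y=\sum_{j=0}^kd_jB^j$ in base $B$, and play $a_j=d_j/B$. Then $P(X)=\sum_jd_jX^j$. Thus $P(r)$ is a nonnegative integer, and
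$$P(r)\le(B-1)(1+r)^k<BK^k=\big(Kb^{1/(k+1)}\big)^{k+1}.$$
The same procedure therefore applies in the next round. The last round has $b=2$ and leaves an integer in $[0,G)$. Hence $y_{\rm end}=G$ and $J^*_{\mu_\sigma}(x^\circ)=0$.

**A false claim is detected.** Suppose $j$ rounds remain and $y\notin(K!)^{-j}\mathbb Z$. Whatever the action, $P(B)=y$ with $B$ an integer. So $P$ has a coefficient outside $(K!)^{-j}\mathbb Z$. The action is chosen before $r$ is drawn. By Lemma 4, the new $y$ lies outside $(K!)^{-(j-1)}\mathbb Z$ with probability at least $1-k/K$.

Consequently, if $y\notin\Lambda^{-1}\mathbb Z$ after stage 2, then $y_{\rm end}\ne G$ with probability at least $(1-k/K)^T\ge1/2$.

Now fix $\theta$, $i$, and a deterministic continuation strategy for each label $o\in\{0,1\}$. After stage 2,
$$y=2^{gi}\theta-(2o+a^{(o)})\eta\qquad\text{with }a^{(o)}\in[0,1].$$
By (5), one of these two values is outside $\Lambda^{-1}\mathbb Z$. The two probabilities of $y_{\rm end}\ne G$ therefore sum to at least $1/2$.

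A deterministic continuation is a finite array of actions indexed by histories of $r$. So $(\theta,i)$ and the two continuations range over a compact set. On this set, the sum of the two values of $\mathbb E\chi(R|y_{\rm end}-G|)$ is continuous. As $R\to\infty$, it increases pointwise to a limit of at least $1/2$. By compactness, some $R$ makes it exceed $1/4$ everywhere. Fix that $R$.

Lemma 5 now applies with $\kappa=\alpha^{T_2}H/4$. It gives
$$N>I/2\qquad\text{whenever }\delta<\alpha^{T_2}H/16.\tag{6}$$

**Choice of $T$.** Define $T^*$ by $\alpha^{T^*}=32\delta/H$. Then
$$(k+1)^{T^*}=\Big(\frac H{32\delta}\Big)^{p_0},\qquad T^*\le H\log\frac H\delta.$$
If $T^*$ exceeds a suitable constant depending on $k$, take $T=\lfloor T^*-4-(k+1)\log_2(4kT^*)\rfloor$. Then $T_2\le T^*$, so (6) applies. Since $g\le3+TK\log_2K$, we obtain $I/2\ge(k+1)^{T^*}(T^*)^{-C_k}$. This is the second bound of the theorem.

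For smaller $T^*$, the second bound is at most one once $C_k$ is large, because $H\log(H/\delta)\ge3$. It then follows from the first bound.

**The first bound.** In the same model, take $T_1=T_2=2$, $K=R=1$ and $\zeta=r=\eta=b_0=0$. Let $Z=2$ with probability $\frac12\pm h$ and $Z=4$ otherwise, where $h=2\delta/(\alpha^2H)\le1/16$. The total cost is $\alpha^2H\chi(|Z\theta-2|)$.

Under either distribution, one of $\theta=1$ and $\theta=1/2$ has expected cost $\alpha^2H(\frac12-h)$. On the other hand, $\chi(|2\theta-2|)+\chi(|4\theta-2|)\ge1$ for every $\theta$. So the two suboptimality gaps of any policy sum to at least $2h\alpha^2H=4\delta$. No policy is $\delta$-optimal for both distributions.

A successful method therefore distinguishes them, with both error probabilities at most $1/4$. Their Kullback–Leibler divergence is at most $16h^2$. Pinsker's inequality gives $N\ge1/(32h^2)=\alpha^4H^2/(128\delta^2)$. ∎

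### C.3 Proof of Theorem 4

The state consists of a mode in $\{1,2,3\}$ and a point $(x,y,u)\in[0,1]^3$. The state $x^\circ$ has mode 1. The disturbance is $(u_0,\zeta,\eta,r)\in[0,1]^3\times\{0,\dots,K-1\}$. Costs are zero unless stated otherwise.

- In mode 1, set $(x,y,u)\leftarrow(a_1,\zeta,u_0)$ and move to mode 2.
- In mode 2, set $y\leftarrow\operatorname{frac}(y+\min\{a_1,\eta\})$ and move to mode 3.
- In mode 3 with $u=0$, keep the state and pay $\mathbf 1\{y-x\notin\mathbb Z\}$.
- In mode 3 with $u>0$, perform a round. Put $d=\lfloor(k+2)u\rfloor-1$ and $(z_0,\dots,z_{k+1})=(2^dx,a_1,\dots,a_k,y)$. Then, with $r^0=1$, set
$$x\leftarrow\operatorname{frac}\sum_{j=0}^kr^jz_j,\qquad y\leftarrow\operatorname{frac}\sum_{j=0}^kr^jz_{j+1},\qquad u\leftarrow\operatorname{frac}((k+2)u).$$

These maps are piecewise affine, with the stated bounds on slopes and pieces.

For an integer $L=\sum_{t=1}^Td_t(k+1)^{t-1}$ with digits $0\le d_t\le k$, let
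$$u(L)=\sum_{t=1}^T(d_t+1)(k+2)^{-t}.$$
Under $\mu_\sigma$, take $u_0=u(gi)$, $\zeta=2\sigma_i\eta$ and $\eta=2^{-g}$. There are exactly $T$ rounds, and they read $d_1,\dots,d_T$ in order.

Let $L$ be the integer represented by the unread digits, and call $e=y-2^Lx$ the *defect*. After the last round $L=0$, so the total cost is $\alpha^{T+2}H\,\mathbf 1\{e\notin\mathbb Z\}$.

In a round, write $L=d+(k+1)L'$ and $e_j=z_{j+1}-2^{L'}z_j$. The old defect $e$ and the new defect $e'$ satisfy
$$e=\sum_{j=0}^k2^{L'(k-j)}e_j,\qquad e'\equiv\sum_{j=0}^ke_jr^j\pmod1.\tag{7}$$

With $\theta=\theta_\sigma$, (4) lets the second action make $e$ an integer. In each round, the choice $a_j=\operatorname{frac}(2^{jL'}z_0)$ makes $e_0,\dots,e_{k-1}$ integers. By (7), $e_k$ and $e'$ are then integers too. Hence the optimal cost is zero.

Conversely, suppose $l$ rounds remain and $e\notin(K!)^{-l}\mathbb Z$. By (7), some $e_j$ lies outside $(K!)^{-l}\mathbb Z$. By Lemma 4, $e'\notin(K!)^{-(l-1)}\mathbb Z$ with probability at least $1-k/K$.

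For fixed $\theta$ and $i$, and any second actions for the two labels, (5) shows that one of the two initial defects lies outside $\Lambda^{-1}\mathbb Z$. Lemma 5 therefore applies with $\kappa=\alpha^{T+2}H(1-k/K)^T$. ∎

## Appendix D. Proof for Section 5

*Proof of Theorem 5.* We first reduce to countably many models. Fix $n,k,s,D$, and fix the sets of sign vectors that describe the $n+1$ graphs as functions of $(x,a,w)$. There are countably many such choices.

For each choice, consider the coefficient vectors that define a valid model. Validity means that the sets are graphs over a common domain $\mathbb K\times\mathbb W$, that $c\in[0,1]$, and that $F$ maps into the projection $\mathbb X$ of $\mathbb K$. These are first-order conditions, so the valid vectors form a semialgebraic set by (F1).

Append the coefficient vector to the state and keep it constant in time. The result is a single semialgebraic model, with the same $k$, that contains all these models as subsystems.

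Enumerate the resulting models by $j\ge1$. Let $p^{(j)}$ be the exponent of model $j$, and let $\rho_j(\nu,\nu')=\|Q^*_\nu-Q^*_{\nu'}\|$ in that model. Put $\rho_0=\beta$ and $p^{(0)}=m+2$. We claim that there are constants $C_j\ge\max\{2,H\}$ such that, for all $\mu$, $N$ and $\gamma$,
$$\mathbb P\big[\rho_j(\mu,\hat\mu^N)>\delta_j\big]\le2^{-j-1}\gamma,\qquad\delta_j:=C_j\,\varphi(\epsilon)^{1/p^{(j)}}.\tag{8}$$

The claim is trivial if $\epsilon\ge1$, since $\rho_j\le\max\{2,H\}$. Suppose $\epsilon<1$, so that $\delta_j\ge C_j\epsilon$.

For $j=0$, (8) follows from (F6) and the bound $\mathbb E\beta(\mu,\hat\mu^N)\le C(m)N^{-1/(m+2)}$, a consequence of [29, Theorem 1].

For $j\ge1$, we may assume $\delta_j\le H$. Apply Theorem 2 with accuracy $\delta_j$ and failure probability $2^{-j-1}\gamma$. Up to factors that do not depend on $C_j$, $N$ or $\gamma$, the two terms of (1) are at most
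$$C_j^{-2}\epsilon^{-2}\le C_j^{-2}N\qquad\text{and}\qquad C_j^{-2}\epsilon^{-2}\log(e/\gamma)=C_j^{-2}N.$$
So (1) holds once $C_j$ is large, which proves (8).

Now define
$$d(\nu,\nu')=\sup_{j\ge0}\ \varphi^{-1}\Big(\big(\rho_j(\nu,\nu')/C_j\big)^{p^{(j)}}\Big).$$
Part (a) holds with $\psi=C_0\varphi^{1/(m+2)}$. Part (b) follows by summing (8) over $j$.

For part (c), suppose $d(\mu,\hat\mu^N)\le\epsilon$. The adversary may always select $\mu$, so $J(\pi,x)\le\tilde J^{N,\epsilon}(\pi,x)$.

Let model $j$ contain the given model. By the triangle inequality, every $\nu\in\mathcal P^N(\epsilon)$ satisfies $\|Q^*_\nu-Q^*_\mu\|\le2\delta_j$, and hence $\|J^*_\nu-J^*_\mu\|\le2\delta_j$. Let $\pi$ be a Borel $\delta_j$-minimizing selector of $Q^*_\mu$. For every such $\nu$ and every $x$,
$$\nu f^{J^*_\mu}_{x,\pi(x)}\le Q^*_\nu(x,\pi(x))+2\delta_j\le Q^*_\mu(x,\pi(x))+4\delta_j\le J^*_\mu(x)+5\delta_j.$$
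Apply this inequality at each stage against any adversary, and sum with discounting. This gives $\tilde J^{N,\epsilon}(\pi,x)\le J^*(x)+5H\delta_j$. Only finitely many $j$ correspond to given $n,k,s,D$, so $C'$ can be taken as the largest of the corresponding constants $5HC_j$. ∎
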